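\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sampler}}}
\newcommand{\eps}{\varepsilon}

\title{One Cost Function Suffices: A Minimax Theorem for Generative
Adversarial Networks, Inverse Reinforcement Learning, and Energy-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) performs maximum entropy inverse
reinforcement learning (IRL) when its discriminator receives the generator's
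density $q$ and has the special form $e^{-c}/(e^{-c}+q)$. This was observed by
Finn, Christiano, Abbeel and Levine. We prove that the special form loses
nothing, whatever the capacities of the two players. Fix any data distribution,
any class of generators, and any finite class of discriminators that read a
sample and depend on its log density in a Lipschitz way. Either a
polynomial-size combination of the generators holds every discriminator to
advantage $\gamma$, or a single cost $c$ has advantage nearly $\gamma$ against
all of the generators. This cost is chosen before the generator, and its size
does not depend on the generators that it defeats. The proof reduces the general
game to IRL with an optimal number of samples, independent of the dimension, the
horizon and the generator class. It follows that a reinforcement learning
algorithm with constant error can win every such game to any accuracy. It also
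follows that, up to polynomial factors, the distributions that small
discriminators can identify are exactly the small energy-based models.
\end{abstract}

\section{Introduction}

In a generative adversarial network (GAN), the generator's objective is supplied
by a learned discriminator~\cite{gan}. In maximum entropy inverse reinforcement
learning (MaxEnt IRL), the policy's objective is supplied by a learned
cost~\cite{ziebart}. Finn et al.~\cite{finn} connected the two. They gave the
discriminator the generator's density $q(x)$ and required it to output
$e^{-c(x)}/(e^{-c(x)}+q(x))$. The resulting updates are those of guided cost
learning~\cite{gcl}, and $c$ is the energy of an energy-based model (EBM). They
also noted that the best such discriminator does not depend on the generator, so
that the generator has a fixed target.

That analysis concerns one architecture, and the fixed target exists because
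$e^{-c}$ is allowed to equal the data density. Yet the stated motivation for
adversarial training is that models have limited capacity. With limited
capacity, there is no evident reason for the connection to survive. A general
discriminator can use $q(x)$ in any way, including non-monotonically. Different
generators may be caught by different discriminators. No small cost need be
close to the data distribution.

We show that the connection does survive. Informally, our main result is that
\[
\min_{\text{generators}}\ \max_{\text{all discriminators}}\ \text{advantage}
\quad\approx\quad
\max_{\text{costs}}\ \min_{\text{generators}}\ \text{advantage of the special form},
\]
up to an arbitrarily small additive error and polynomial changes in capacity
(Theorem~\ref{thm:minimax}). The left side is a GAN. The right side is an IRL
problem, in which one cost is fixed and the generator responds to it. Both sides
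use pure strategies, and nothing is assumed about the data or the generator
class. The usual minimax theorem does not give this: mixing two generators
changes the density that the discriminator sees, so the payoff is not convex in
the generator.

The proof is a training procedure (Theorem~\ref{thm:main}). It extracts costs
from arbitrary discriminators, asks the generator class to respond to one cost
at a time, and assembles the responses into a single generator with a known
density. Against a class $\D$ with bounded Lipschitz constant, it needs
$O(\log|\D|/\eps^2)$ samples for error $\eps$. This is also the number needed to
win an ordinary GAN by memorizing the training set~\cite{arora}, but here
memorization loses.

We draw three consequences. A realistic sampler and a likelihood model with
matching entropy can be merged into a generator that wins. A reinforcement
learning (RL) algorithm that is suboptimal by a constant, and may therefore drop
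most modes, suffices to win to any accuracy with no extra data. Finally, if small
discriminators of any architecture force every winning generator to be close to
the data, then the data distribution is close to a small EBM.

\section{Background}

This section defines the game and recalls the special discriminator. Samples lie
in a finite set $\X=\{1,\dots,N\}$ with $N\ge2$. They may be images, strings or
trajectories, so $\log N$ plays the role of the dimension or horizon. The data
distribution $p$ on $\X$ is arbitrary. Logarithms are natural, $\|\cdot\|$ is the
Euclidean norm on $\mathbb{R}^\X$, and $\TV$ is total variation distance.

\subsection{Generative adversarial networks with access to the density}

A \emph{generator} is a distribution $q$ on $\X$, which we can sample and
evaluate. A \emph{discriminator} is a function $D:\X\times[0,\infty)\to[0,1]$,
whose second argument is the generator's density at the sample. Its
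\emph{advantage} is
\begin{equation}\label{eq:adv}
\Adv(D,q)=\sum_x\big(p(x)-q(x)\big)\,D(x,q(x)).
\end{equation}
We use the same formula for nonnegative functions $q$ that do not sum to one.

Throughout, $\Q$ is an arbitrary nonempty class of generators and $\D$ is a
finite class of at least two discriminators. We take $\D$ to be closed under
$D\mapsto1-D$, so that an upper bound on all advantages also bounds their
absolute values. Our only other assumption is that, for some $L\ge1$,
\[
|D(x,v)-D(x,v')|\le L\,|\log v-\log v'|
\qquad\text{for all }D\in\D,\ x\in\X,\ v,v'>0 .
\]
A network that takes $\log q(x)$ as an input is the typical example. An infinite
class can be replaced by a finite net in the supremum norm, when it has one.

A generator \emph{wins} if $\max_{D\in\D}\Adv(D,q)$ is small. This also controls
the usual cross-entropy loss. By convexity, a classifier with logit $f\in[-B,B]$
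has loss at least $\log4-B\Adv\big(\frac{f+B}{2B},q\big)$.

\subsection{Energy-based models and inverse reinforcement learning}

A cost, or energy, is a function $c:\X\to\mathbb{R}\cup\{+\infty\}$ that is
finite somewhere. It defines the EBM $p_c=e^{-c}/Z_c$, where
$Z_c=\sum_xe^{-c(x)}$. MaxEnt IRL fits this model to demonstrations. As in the
main derivation of~\cite{finn}, we take the dynamics to be deterministic. We also
fix the initial state, so that history-dependent policies correspond to
distributions over feasible trajectories. The forward problem, MaxEnt RL, is to
minimize
\begin{equation}\label{eq:sampler}
\Ls(q;c)=\E_{x\sim q}[c(x)+\log q(x)]=\KL(q\,\|\,p_c)-\log Z_c .
\end{equation}

\subsection{The special form of discriminator}

After absorbing its bias into the cost, the discriminator of~\cite{finn} is
\[
D_c(x,v)=\frac{e^{-c(x)}}{e^{-c(x)}+v},
\]
with $D_c=0$ where $c=+\infty$. It is $\frac14$-Lipschitz in $\log v$. For
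$R\ge1$ and real $\gamma$, we call $q$ a \emph{$(\gamma,R)$-response} to $c$ if
\begin{equation}\label{eq:response}
\E_{x\sim p}\,D_c(x,q(x))-R\;\E_{x\sim q}\,D_c(x,q(x))\le\gamma .
\end{equation}
For $R=1$ this says that $\Adv(D_c,q)\le\gamma$. The exact RL solution $q=p_c$ is
a $(0,1)$-response to every finite cost, for every $p$, because it makes $D_c$
constant.

Larger $R$ makes the requirement much weaker, and it can then be met in two
different ways. A generator can succeed at RL occasionally: if
$c(x)+\log q(x)\le0$ on a $2/R$ fraction of its own samples, it is a
$(0,R)$-response. Alternatively it can cover the data, as direct maximum
likelihood tries to do, by having $q\gg e^{-c}$ on most real samples.

\section{GANs reduce to IRL}

We now show that a generator class that can respond to each cost separately can
be used to fool all of $\D$ at once. Section~\ref{sec:construct} describes the
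costs and generators involved. Section~\ref{sec:equiv} proves the reduction, and
Section~\ref{sec:minimax} derives the minimax theorem.

\subsection{Costs and generators built from discriminators}\label{sec:construct}

Fix $\eps\in(0,1)$ and $R\ge1$. Let $\eta=1/\lceil C_0/\eps\rceil$, where
$C_0\ge2$ is an absolute constant determined at the end of
Section~\ref{sec:splice}. Set
\begin{gather*}
d=\lceil\log|\D|\rceil,\qquad
n=\Big\lceil\frac{d+L^2}{\eta^2}\Big\rceil,\qquad
\beta=\eta n,\qquad
\zeta=\frac{\eta}{L+3\beta},\qquad
M=\frac{R}{\eta^2},\\
v_{\min}=\frac{\eta}{2(n+1)N},\qquad
\nu=\Big\lceil1+\frac L\eta\log\frac2{v_{\min}}\Big\rceil,\qquad
k=\Big\lceil\frac{\log(2N\nu)}{\eta^2}\Big\rceil .
\end{gather*}
Note that $\beta\ge(d+L^2)/\eta\ge2$ and $k=O(\eps^{-2}\log(nN))$.

\paragraph{Costs.}
The idea is to hold $x$ fixed and raise the reported density until the
discriminator's output first falls to a level $\lambda$. The density at which
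this happens serves as $e^{-c(x)}$, up to a constant factor.

Let $F$ be an average of $k$ members of $\D$, with repetition allowed, and let
$\lambda\in\{0,\eta,2\eta,\dots,1\}$. Given points $y_1,\dots,y_n\in\X$, define
the \emph{anchor} distribution $b$ and the score $h$ by
\[
b(x)=\frac1{n+1}\Big(\frac1N+\#\{i:y_i=x\}\Big),\qquad
h(x,v)=F(x,v)+\beta\,(b(x)-v).
\]
The anchor term is there to handle points of large probability. At each $x$
consider the grid of values $b(x)e^{l\zeta}$, for integers
$l\ge-\lceil\zeta^{-1}\log(1/\eta)\rceil$. Its lowest point $\underline v(x)$ lies
in $[\eta b(x)/2,\ \eta b(x)]$. Define
\begin{equation}\label{eq:cost}
\rho(x)=\text{the smallest grid value $v$ with }h(x,v)\le\lambda,
\qquad c(x)=-\log\frac{\eta\,\rho(x)}R .
\end{equation}
The value $\rho(x)$ exists because $h(x,v)\to-\infty$ as $v\to\infty$. Let $\Cs$
be the finite class of all costs obtained in this way. It does not depend on $p$
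or $\Q$.

\begin{lemma}\label{lem:basic}
For every $x$:
\begin{enumerate}
\item[(a)] if $\rho(x)>\underline v(x)$, then $h(x,v)\ge\lambda-\eta$ for all
$v\in[\underline v(x),\rho(x)]$;
\item[(b)] if $\rho(x)=\underline v(x)$, then $h(x,\rho(x))\ge0$;
\item[(c)] $|\rho(x)-b(x)|\le2/\beta$ and $v_{\min}\le\rho(x)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a grid value $v'<\rho(x)$ with $v'\le v\le v'e^\zeta$. Then
$h(x,v')>\lambda\ge0$, so $v'<b(x)+1/\beta\le3/2$ and $v-v'\le3\zeta$. Hence
$h(x,v)\ge\lambda-(L+3\beta)\zeta=\lambda-\eta$. Part (b) holds because
$\underline v(x)\le b(x)$. In both cases $-\eta\le h(x,\rho(x))\le1$. Since
$0\le F\le1$, this gives $|\rho(x)-b(x)|\le2/\beta$ and so $\rho(x)\le2$.
Finally, $\rho(x)\ge\eta b(x)/2\ge v_{\min}$.
\end{proof}

By (c), evaluating a cost takes a scan of $O(n\log(nN))$ grid values, with $k$
discriminator evaluations at each.

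\paragraph{Generators.}
Given $\rho$ as above and $q\in\Q$, define the \emph{piece}
\begin{equation}\label{eq:piece}
u(x)=\min\{\rho(x),\ b(x)+Mq(x)\}.
\end{equation}
This is the part of $\rho$ that rejection sampling from $q$ and $b$ can reach.
Since $\min\{\rho,b\}\le u\le\rho$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:ubounds}
|u-b|\le2/\beta,\qquad v_{\min}\le\eta b/2\le u\le2 .
\end{equation}

Take $2n$ pieces $u_1,\dots,u_{2n}$ with a common anchor, built from
$q_1,\dots,q_{2n}\in\Q$. Take also a partition of $[0,1)$ into $2n$ intervals,
possibly empty, and numbers $\alpha_0,\dots,\alpha_{2d-1}\in[0,1)$. Let $j(x)$ be
the index of the interval that contains the hash value
$\sum_i\alpha_ix^i\bmod1$. The \emph{splice} of the pieces is the generator
\[
q^+(x)=\frac{u_{j(x)}(x)}Z,\qquad Z=\sum_xu_{j(x)}(x).
\]
Let $\Q^+$ be the class of all splices.

A splice is only polynomially more expensive than its parts. With the constant
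$Z$ stored, evaluating $q^+(x)$ takes one cost evaluation and one density
evaluation from $\Q$. To sample $q^+$ exactly, use rejection sampling with the
envelope $b+M\sum_jq_j$. The envelope has mass $1+2nM$, and $Z\ge\eta/2$ by
\eqref{eq:ubounds}, so the expected number of trials is
$O(nR/\eps^3)$.\footnote{Real constants are only a convenience. In our
construction the hash values are uniform, so truncating the $\alpha_i$ and the
interval endpoints to $O(d\log N+\log n)$ bits changes no index, except with
probability $\eps$. Rounding a normalizing constant to relative error $\delta$
changes advantages by $O(L\delta)$.}

\subsection{From responding to costs to winning the game}\label{sec:equiv}

A \emph{solver} is a fixed map from costs to generators. It may depend on $p$.

\begin{theorem}\label{thm:main}
Let $p$ and $\Q$ be arbitrary. Suppose that a solver returns, for each $c\in\Cs$,
a $(\gamma,R)$-response in $\Q$. There is a procedure that uses
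\[
2n=O\Big(\frac{\log|\D|+L^2}{\eps^2}\Big)
\]
independent samples from $p$ and $O(n\log(2/\eps))$ calls to the solver, and
outputs $q^+\in\Q^+$ with
\[
\E\ \max_{D\in\D}\Adv(D,q^+)\le\gamma+\eps .
\]
\end{theorem}

The procedure also uses sums such as $\sum_xu(x)$ and $\sum_xu(x)D(x,u(x))$,
which we treat as exact. They require no further data: each is an importance
sampling average with bounded weights, under a mixture of the anchor and the
generators.

The theorem follows from three facts, which we prove in turn.
\begin{enumerate}
\item For any one averaged discriminator $F$, responses to the extracted costs
give two pieces that together hold $F$ to advantage $\gamma+O(\eta)$.
\item One pass of online learning gives $2n$ pieces that do the same, on average,
for every $D\in\D$.
\item Splicing turns this average into a single generator.
\end{enumerate}
The procedure builds the anchor $b$ from its first $n$ samples. Writing
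$\mathbf 1/N$ for the uniform distribution, we have
\begin{equation}\label{eq:anchor}
\E\|p-b\|^2=\frac{n(1-\|p\|^2)+\|p-\mathbf 1/N\|^2}{(n+1)^2}\le\frac1n .
\end{equation}

\subsubsection{A response to the cost is a response to the discriminator}
\label{sec:one}

Fix $F$ and $\lambda$. Let $c$ be the cost \eqref{eq:cost}, let $q$ be the
solver's response, let $u$ be the piece \eqref{eq:piece}, and let
$m=\sum_xu(x)$. We claim that
\begin{equation}\label{eq:key}
\sum_x\big(p(x)-u(x)\big)\big(h(x,u(x))-\lambda\big)\le\gamma+2\eta+2\eta m .
\end{equation}

Let $A=\{x:u(x)<\rho(x)\}$ be the set where the generator falls short of $\rho$.
Write each summand as $p\,(h-\lambda)+u\,(\lambda-h)$, with $h=h(x,u(x))$. There
are three cases.
\begin{itemize}
\item If $x\notin A$ and $\rho(x)>\underline v(x)$, then
$\lambda-\eta\le h\le\lambda$ by Lemma~\ref{lem:basic}(a). The summand is at most
$\eta u(x)$.
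\item If $x\notin A$ and $\rho(x)=\underline v(x)$, then $0\le h\le\lambda\le1$
by Lemma~\ref{lem:basic}(b). The summand is at most $u(x)\le\eta b(x)$.
\item If $x\in A$, then $b(x)\le u(x)<\rho(x)$. So $h\le1$, and
$h\ge\lambda-\eta$ by Lemma~\ref{lem:basic}(a). The summand is at most
$p(x)+\eta u(x)$.
\end{itemize}
The left side of \eqref{eq:key} is therefore at most $p(A)+\eta+\eta m$. Because
$\rho$ is the \emph{first} crossing, we have not needed $F$ to be monotone in $v$.

It remains to bound $p(A)$, and this is what the special discriminator measures.
On $A$ we have $Mq<\rho$. Thus $e^{-c}=\eta\rho/R>q/\eta$, and
$D_c(x,q(x))\ge1-\eta$. It follows that
\[
p(A)\le\E_{x\sim p}\,D_c(x,q(x))+\eta .
\]
On the generator's side, since $R/\eta\le M$,
\[
R\;\E_{x\sim q}\,D_c(x,q(x))
=R\sum_x\frac{e^{-c}\,q}{e^{-c}+q}
\le\sum_x\min\{\eta\rho,\ Rq\}
\le\eta\sum_x\min\{\rho,\ Mq\}\le\eta m .
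\]
Now \eqref{eq:response} gives $p(A)\le\gamma+\eta+\eta m$, which proves
\eqref{eq:key}.

Next we choose $\lambda$ to make the total mass one. At $\lambda=0$, every grid
value below $b(x)$ has $h>0$, so $\rho\ge b$ and $m\ge1$. At $\lambda=1$ we have
$h(x,b(x))\le1$, so $\rho\le b$ and $m\le1$. Bisect, always keeping a lower
endpoint with $m\ge1$ and an upper endpoint with $m\le1$. This does not require
$m$ to be monotone in $\lambda$. After $O(\log(1/\eta))$ solver calls we have
levels $\lambda_0$ and $\lambda_1=\lambda_0+\eta$ whose pieces $u_0,u_1$ have
masses $m_0\ge1\ge m_1$. Choose $\theta_0,\theta_1\ge0$ with
\[
\theta_0+\theta_1=1,\qquad\theta_0m_0+\theta_1m_1=1 .
\]
Then $\sum_i\theta_i\lambda_i(1-m_i)=\eta\,\theta_1(1-m_1)\le\eta$. Averaging
\eqref{eq:key} gives
\[
\sum_i\theta_i\sum_x\big(p(x)-u_i(x)\big)\,h(x,u_i(x))\le\gamma+5\eta .
\]
Finally, substitute the definition of $h$ and use
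\[
\langle p-u,\,b-u\rangle=\|u-b\|^2+\langle p-b,\,b-u\rangle
\ge\tfrac12\|u-b\|^2-\tfrac12\|p-b\|^2 .
\]
We obtain the first fact:
\begin{equation}\label{eq:fact1}
\sum_i\theta_i\Big[\Adv(F,u_i)+\frac\beta2\|u_i-b\|^2\Big]
\le\gamma+5\eta+\frac\beta2\|p-b\|^2 .
\end{equation}

\subsubsection{One pass over the data handles every discriminator}

For $t=1,\dots,n$, the procedure does the following.
\begin{enumerate}
\item Set $w_t(D)\propto\exp\big(\eta\sum_{s<t}g_s(D)\big)$ for $D\in\D$. Let
$F_t$ be the average of $k$ independent draws from $w_t$.
\item Apply Section~\ref{sec:one} to $F_t$, obtaining pieces $u_{t,i}$ and
weights $\theta_{t,i}$ for $i=0,1$.
\item Draw a fresh sample $x_t\sim p$ and set
\[
g_t(D)=\sum_i\theta_{t,i}\Big[D(x_t,u_{t,i}(x_t))
-\sum_xu_{t,i}(x)\,D(x,u_{t,i}(x))\Big].
\]
\end{enumerate}
The weighted mass of the two pieces is one, so $g_t(D)\in[-1,1]$. Conditioned on
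everything before $x_t$ is drawn, $g_t(D)$ lies in an interval of length one and
has mean
\[
\bar g_t(D)=\sum_i\theta_{t,i}\Adv(D,u_{t,i}).
\]
Both $g_t$ and $\bar g_t$ extend linearly to averages of discriminators. Write
$\bar F_t=\sum_Dw_t(D)\,D$.

The regret bound for exponential weights~\cite[Theorem~2.2]{cbl}, for gains in
$[-1,1]$, gives
\begin{equation}\label{eq:hedge}
\max_D\frac1n\sum_tg_t(D)
\le\frac1n\sum_tg_t(\bar F_t)+\frac d{\eta n}+\frac\eta2
\le\frac1n\sum_tg_t(\bar F_t)+\frac{3\eta}2 .
\end{equation}
Hoeffding's lemma, applied conditionally, and the sub-Gaussian maximal
inequality~\cite[Chapter~2]{blm} give
\begin{equation}\label{eq:azuma}
\E\max_D\frac1n\sum_t\big(\bar g_t(D)-g_t(D)\big)\le\sqrt{\frac d{2n}}\le\eta .
\end{equation}

We must also compare $\bar F_t$ with $F_t$. Choose $\nu$ points of $[v_{\min},2]$
so that every point of this interval is within $\eta/(2L)$ of one of them on the
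logarithmic scale. Over the $N\nu$ resulting pairs $(x,v)$, the expected maximum
of $|F_t-\bar F_t|$ is at most $\sqrt{\log(2N\nu)/(2k)}\le\eta$. The difference is
$2L$-Lipschitz in $\log v$, so its supremum $S_t$ in absolute value over
$\X\times[v_{\min},2]$ satisfies $\E S_t\le2\eta$. By \eqref{eq:ubounds} and the
unit weighted mass, $|\bar g_t(\bar F_t)-\bar g_t(F_t)|\le2S_t$. Therefore
\begin{equation}\label{eq:sparse}
\E\,g_t(\bar F_t)=\E\,\bar g_t(\bar F_t)\le\E\,\bar g_t(F_t)+4\eta .
\end{equation}

Index the $2n$ pieces by $j=(t,i)$, give them the probabilities
$\pi_j=\theta_{t,i}/n$, and define
\[
\Gamma(D)=\sum_j\pi_j\Adv(D,u_j)=\frac1n\sum_t\bar g_t(D),\qquad
\sigma^2=\sum_j\pi_j\|u_j-b\|^2 .
\]
Combine \eqref{eq:hedge}, \eqref{eq:azuma} and \eqref{eq:sparse}, and apply
\eqref{eq:fact1} in each round. Since $\frac\beta2\E\|p-b\|^2\le\eta/2$ by
\eqref{eq:anchor}, we obtain the second fact:
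\begin{equation}\label{eq:fact2}
\E\Big[\max_D\Gamma(D)+\frac\beta2\sigma^2\Big]\le\gamma+12\eta .
\end{equation}

\subsubsection{Splicing gives a single generator}\label{sec:splice}

We cannot output the mixture $\sum_j\pi_ju_j$, since the discriminators would
then see different densities. However, \eqref{eq:adv} is a sum of terms that each
depend on the density at one point. So we can choose a piece separately at each
point.

Condition on the run so far. Give the $j$th interval length $\pi_j$, and draw the
$\alpha_i$ independently and uniformly from $[0,1)$. The hash values at any $2d$
or fewer distinct points are then independent and uniform. Indeed, the
corresponding integer Vandermonde matrix has full row rank, so it defines a
surjective homomorphism of tori, which preserves the uniform measure. Thus the
indices $j(x)$ are $2d$-wise independent with law $\pi$. Let
$\tilde u(x)=u_{j(x)}(x)$. The procedure outputs $q^+=\tilde u/Z$.

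The variable $Y_D=\Adv(D,\tilde u)-\Gamma(D)$ has mean zero. It is a sum of terms
that each depend on one index, so its $2d$th moment is the same as for fully
independent indices. For such indices, split
\[
\Adv(D,\tilde u)=\sum_x\big(p(x)-b(x)\big)D(x,\tilde u(x))
+\sum_x\big(b(x)-\tilde u(x)\big)D(x,\tilde u(x)).
\]
The terms of the first sum have ranges of length at most $|p(x)-b(x)|$. The terms
of the second are bounded by $2/\beta$, by \eqref{eq:ubounds}, and their variances
sum to at most $\sigma^2$. The moment forms of Hoeffding's and Bernstein's
inequalities~\cite[Chapter~2]{blm}, applied to the two sums respectively, give an
absolute constant $C_1$ such that
\[
\big(\E\,Y_D^{2d}\big)^{1/2d}
\le C_1\big(\sqrt d\,\|p-b\|+\sqrt d\,\sigma+d/\beta\big).
\]
We have $\E\max_D|Y_D|\le(\sum_D\E\,Y_D^{2d})^{1/2d}$ and $|\D|^{1/2d}\le2$. So
$\E\max_D|Y_D|$ is at most twice the right side above.

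Next we account for normalization. We have $\E Z=1$, and pairwise independence
gives $\operatorname{Var}Z\le\sigma^2$. Hence $\E|Z-1|\le\sigma$. For every $D$,
\begin{align*}
|\Adv(D,q^+)-\Adv(D,\tilde u)|
&\le\sum_x|p-q^+|\,\big|D(x,q^+(x))-D(x,\tilde u(x))\big|+\sum_x|q^+-\tilde u|\\
&\le2\min\{1,L|\log Z|\}+|Z-1|\ \le\ 5L\,|Z-1| .
\end{align*}
The last step uses $|\log Z|\le2|Z-1|$ when $Z\ge\frac12$, and $1\le2L|Z-1|$
otherwise.

Taking expectations over the hash, we get an absolute constant $C_2$ such that
\begin{align*}
\E_\alpha\max_D\Adv(D,q^+)
&\le\max_D\Gamma(D)+C_2\Big(\sqrt{d+L^2}\;\sigma+\sqrt d\,\|p-b\|+\frac d\beta\Big)\\
&\le\max_D\Gamma(D)+\frac\beta2\sigma^2+\frac{C_2^2\,(d+L^2)}{2\beta}
+C_2\Big(\sqrt d\,\|p-b\|+\frac d\beta\Big).
\end{align*}
Now $(d+L^2)/\beta\le\eta$, and $\sqrt d\;\E\|p-b\|\le\eta$ by
\eqref{eq:anchor}. Together with \eqref{eq:fact2}, this gives
\[
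\E\max_D\Adv(D,q^+)\le\gamma+\big(12+\tfrac12C_2^2+2C_2\big)\eta .
\]
Taking $C_0=12+\frac12C_2^2+2C_2$ proves Theorem~\ref{thm:main}. \qed

\subsection{One cost defeats every generator}\label{sec:minimax}

Let $V=\inf_{q\in\Q^+}\max_{D\in\D}\Adv(D,q)$ be the value of the game when the
generator may use splices and the discriminator moves second.

\begin{theorem}[Minimax theorem]\label{thm:minimax}
For every $p$ and $\Q$, there is a cost $c\in\Cs$ such that
\[
\E_{x\sim p}\,D_c(x,q(x))-R\;\E_{x\sim q}\,D_c(x,q(x))\ \ge\ V-\eps
\qquad\text{for all }q\in\Q .
\]
In particular,
\begin{equation}\label{eq:sandwich}
\inf_{q\in\Q^+}\max_{D\in\D}\Adv(D,q)-\eps
\ \le\ \max_{c\in\Cs}\inf_{q\in\Q}\Adv(D_c,q)
\ \le\ \inf_{q\in\Q}\max_{c\in\Cs}\Adv(D_c,q).
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma^*$ be the maximum over $c\in\Cs$ of the infimum over $q\in\Q$ of the
left side of \eqref{eq:response}. For any $\gamma>\gamma^*$, every cost has a
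$(\gamma,R)$-response in $\Q$. Theorem~\ref{thm:main} then gives
$V\le\gamma+\eps$. Hence $\gamma^*\ge V-\eps$. The first inequality of
\eqref{eq:sandwich} follows because $R\ge1$, and the second is weak duality.
\end{proof}

\subsection{Discussion}

Both outer terms of \eqref{eq:sandwich} are values of GANs, and the capacities in
the two games differ only polynomially. The middle term is an IRL problem. So, up
to this change in capacity, the discriminator gains nothing from a general
architecture, and nothing from moving second. The size of the cost does not
involve $\Q$, so it may be far smaller than the generators it defeats.

With $R=1/\eps$, the theorem also describes how a generator class loses. If
$V\ge\eps$, then for every $q\in\Q$ the discriminator $D_c$ accepts at least a
$V-\eps$ fraction of the data and at most an $\eps$ fraction of generated
samples. In other words, one cost sets a standard that this much of the data
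meets and that the generators almost never meet.

The value $V$ can be close to one, unlike in an ordinary GAN with memorization.
Let $p$ be uniform on a set $S$ of size $\sqrt N$, and suppose that
$q(S)\le N^{-1/4}$ for all $q\in\Q$. Let $\D=\{D_c,1-D_c\}$ with
$e^{-c}=N^{-1/4}\mathbf 1_S$. Against any generator, $D_c$ has mean at least
$1-N^{-1/4}$ on the data. As $N\to\infty$ with $\eps$ and $R$ fixed, the envelope
shows that a splice puts mass $o(1)$ on $S$ outside its $n$ anchor points. So
$D_c$ has mean at most $o(1)+nN^{-1/4}$ on its samples, and $V\to1$.

Since different costs may be answered by different generators, mode-seeking and
mode-covering models can share the work.

\begin{corollary}\label{cor:merge}
Let $f$ and $g$ be generators, and let $H>0$ and $R=2/\eps^2$. Suppose that
\begin{enumerate}
\item[(i)] $-\log f(x)\le H$ with probability at least $1-\eps$ under $p$;
\item[(ii)] $g\le e^{-H}$ everywhere, and $g(B)\ge p(B)-\eps$ for every sublevel
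set $B$ of a cost in $\Cs$.
\end{enumerate}
Then some splice built from $\Q=\{f,g\}$ has advantage at most $5\eps$ against
every $D\in\D$.
\end{corollary}

\begin{proof}
Given $c\in\Cs$, let $B=\{e^{-c}\ge\eps e^{-H}\}$. Outside $B$, we have
$D_c(x,f(x))\le\eps$ wherever $f(x)\ge e^{-H}$. So if $p(B)\le2\eps$, then
$\E_pD_c(x,f(x))\le4\eps$, and $f$ is a $(4\eps,R)$-response. Otherwise
$g(B)\ge\eps$. On $B$ we have $D_c(x,g(x))\ge\eps/2$, so
$R\,\E_gD_c(x,g(x))\ge1$, and $g$ is a $(0,R)$-response. Apply
Theorem~\ref{thm:main} with $\gamma=4\eps$.
\end{proof}

Here $f$ may almost never produce a realistic sample. The generator $g$ only has
to pass tests that do not see its density, and it may give all of the real data
zero likelihood.

\section{GANs and EBMs}

We now apply the reduction when the solver is an RL algorithm or, equivalently, a
method for training a sampler for an EBM.

\subsection{An inexact sampler is enough}

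Finn et al.\ argued that access to the density should keep EBM training
consistent when the generator is imperfect. The next result gives a finite-sample
guarantee of this kind, for arbitrary discriminators and arbitrary data. An error
of $\Delta$ in \eqref{eq:sampler} allows the sampler to ignore all but an
$e^{-\Delta}$ fraction of its target.

\begin{theorem}\label{thm:rl}
Suppose that an RL algorithm returns, for any cost, a generator whose loss
\eqref{eq:sampler} is within $\Delta$ of the minimum over all distributions. Then
for every $p$, using $O((\log|\D|+L^2)/\eps^2)$ samples, we can construct a
generator $q^+$ with $\E\max_{D\in\D}\Adv(D,q^+)\le\eps$. It is a splice of
mixtures of the algorithm's outputs, and the number of RL calls is
$O(e^{2\Delta}\,n\log(nN)\log(2/\eps))$.
\end{theorem}

\begin{proof}
Let $T=\lceil4e^{2\Delta}\log(2N/v_{\min})\rceil$ and $R=2Te^\Delta$. By
Theorem~\ref{thm:main}, it suffices to build a $(0,R)$-response to each
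$c\in\Cs$ from at most $T$ calls and no data. Write $r=e^{-c}$. By
Lemma~\ref{lem:basic}(c), $Z_c/\min_xr(x)\le2N/v_{\min}$.

Start with $B_1=\X$. While $B_i$ is nonempty, run the algorithm on the cost $c_i$
that equals $c$ on $B_i$ and $+\infty$ elsewhere. Let $q_i$ be its output. By
\eqref{eq:sampler}, the number $\hat Z_i=\exp(\Delta-\Ls(q_i;c_i))$ lies in
$[Z_{c_i},\,e^\Delta Z_{c_i}]$. Set
\[
G_i=\{x\in B_i:q_i(x)\ge r(x)/(2\hat Z_i)\},\qquad B_{i+1}=B_i\setminus G_i .
\]
The generator $q_i$ is supported on $B_i$, and $q_i<p_{c_i}/2$ on $B_{i+1}$. So
$q_i(G_i)\ge\frac12$. The data processing inequality gives
\[
\Delta\ge\KL(q_i\,\|\,p_{c_i})\ge\tfrac12\log\frac1{p_{c_i}(G_i)}-\log2 .
\]
Each step therefore removes at least an $e^{-2\Delta}/4$ fraction of the
remaining mass of $r$. After at most $T$ steps this mass is below $\min_xr(x)$, so
the sets $G_i$ cover $\X$.

Let $q$ be the average of the $q_i$. Then $q\ge r/(RZ_c)$ everywhere. The
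function $r/(r+q)$ decreases in $q$, and $rq/(r+q)$ increases in $q$. Hence
\[
\E_{x\sim p}\,D_c(x,q(x))\le\frac{RZ_c}{1+RZ_c},\qquad
\E_{x\sim q}\,D_c(x,q(x))\ge\frac{Z_c}{1+RZ_c}.
\]
So $q$ is a $(0,R)$-response.
\end{proof}

The number of samples does not depend on $\Delta$, on $N$, or on the capacity of
the generators. For $L=O(\sqrt{\log|\D|})$ it is optimal up to a constant factor,
in the worst case over classes. To see this, let $\D$ consist of the indicators of
all subsets of $\X$, so that $\log|\D|=N\log2$. Winning then means learning $p$ in
total variation, which requires $\Omega(N/\eps^2)$ samples~\cite{canonne}.

\subsection{GANs identify exactly the energy-based models}

It remains to ask what a win certifies. First, one discriminator rules out
memorization, for any data. Let $p_{\max}=\max_xp(x)$, $r=p_{\max}/\eps^2$ and
$D(x,v)=r/(r+v)$. At most $1/(\eps r)$ points have $q(x)>\eps r$, and their total
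mass under $p$ is at most $\eps$. So $\E_pD\ge1-2\eps$. If $\Adv(D,q)\le\eps$,
then $\E_q[1-D]\le3\eps$, and hence $q\{x:q(x)\ge r\}\le6\eps$. It follows that
every set of at most $\eps^3/p_{\max}$ points has mass at most $7\eps$ under $q$.

We can also say when a win forces the generator to be close to the data. Say that
$\D$ \emph{$(\eps,\delta)$-identifies} $p$ if every distribution $q$ with
$\max_{D\in\D}\Adv(D,q)\le\eps$ satisfies $\TV(p,q)\le\delta$.

\begin{theorem}\label{thm:ebm}
\mbox{}
\begin{enumerate}
\item[(a)] If $\TV(p,p_c)\le\delta$, where $c$ is shifted so that $Z_c=1$, then
any class containing $D_c$ will $(\eps,\ \delta+\sqrt{\delta+\eps})$-identify $p$.
\item[(b)] If $\D$ $(\eps,\delta)$-identifies $p$, then $\TV(p,p_c)\le\delta$ for
an energy $c$ that is specified by at most $nk$ members of $\D$, $n$ points of
$\X$ and $O(n)$ constants. Evaluating $c$ takes $O(nk\log(nN))$ discriminator
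evaluations and elementary operations.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the Cauchy--Schwarz inequality gives
\[
\sum_x(p_c-q)\frac{p_c}{p_c+q}=\frac12\sum_x\frac{(p_c-q)^2}{p_c+q}
\ge\TV(p_c,q)^2,
\]
where points with $p_c=q=0$ are omitted. Thus
$\Adv(D_c,q)\ge\TV(p_c,q)^2-\delta$, and the triangle inequality finishes the
proof.

For (b), apply Theorem~\ref{thm:main} with $R=1$, $\gamma=0$ and the exact RL
solver. Some outcome $q^+$ has all advantages at most $\eps$, so
$\TV(p,q^+)\le\delta$. The exact response to the cost \eqref{eq:cost} is a
constant multiple of $\rho$. Each piece therefore has the form
$u_j=\min\{\rho_j,\ b+a_j\rho_j\}$ for a constant $a_j$. The energy
$c(x)=-\log u_{j(x)}(x)$ has the stated description and satisfies $p_c=q^+$.
\end{proof}

For comparison, suppose that $\D$ ignores the density. The empirical distribution
of $O(\log|\D|/\eps^2)$ samples then wins~\cite{arora}, so $\D$ can identify only
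distributions that are close to having that many atoms. The one extra input
enlarges the identifiable distributions from small tables to small EBMs. By part
(b), no choice of architecture enlarges them further.

\section{Related Work}

The special discriminator is the classifier of noise-contrastive
estimation~\cite{nce}, with a learned noise distribution. A fixed noise
distribution can require exponentially many samples~\cite{lee}. Fu et
al.~\cite{airl} adapted the discriminator of~\cite{finn} to individual
transitions. Ho \& Ermon~\cite{gail} derived a GAN without density access from
regularized IRL. Syed \& Schapire~\cite{syed} solved apprenticeship learning by
running exponential weights against an RL oracle, and our outer loop follows
theirs. In these last two works the payoff for a fixed cost is convex in the
occupancy measure, so policies can be mixed. Azadi et al.~\cite{drs} and Che et
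al.~\cite{che} use a trained discriminator to reweight its generator. The
resulting energy contains that generator's density, whereas our cost contains no
generator and works against all of them.

Arora et al.~\cite{arora} showed that bounded discriminators without density
access can be beaten by generators of small support. Bai et al.~\cite{bai}
restored diversity for particular generator families by matching the
discriminator to the family. Theorem~\ref{thm:ebm}(a) is an elementary
observation in the same spirit. Our contribution there is the converse.

Discriminators can also be folded into a model one at a time by
boosting~\cite{ttv,grover,cranko,overkill}. This is another route to small energies
that fool a given class, and a statement like Theorem~\ref{thm:ebm}(b) can also
be approached that way. However, the number of boosting steps grows with the
divergence from the initial model, and the result need not be easy to sample.
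Alvarez-Melis et al.~\cite{overkill} obtain an efficient reduction by restricting
to next-token discriminators. Theorem~\ref{thm:minimax} instead characterizes when
an efficient winner can be built from a given class. Some obstruction is to be
expected, since learning to sample can be cryptographically hard even for Ising
models with known parameters~\cite{rv}. In form, the theorem is related to the
hard-core lemma~\cite{imp} and the dense model theorem~\cite{rttv}, whose tests
do not see a density.

Tests that see a model's own prediction are studied under the name outcome
indistinguishability~\cite{oi}. Neutralizing a mixture of tests by finding a root
is the method of defensive forecasting~\cite{vovk}, and randomizing between
adjacent levels is standard in calibration~\cite{fh}. Farina \&
Perdomo~\cite{fp} apply these ideas to online generation with kernel tests.
Noarov \& Roth~\cite{nr} obtain deterministic predictors of scalar labels at
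nearly optimal sample complexity, by fixing the randomness of an online learner.
Our splice, like their rounding, is a form of purification~\cite{dww}, and our
anchor plays the role of their confidence intervals. These works leave the
learner free to choose its predictions, so a limited generator class, and the
cost that certifies its limits, do not arise. Covering a target by repeatedly
fitting what remains, as in Theorem~\ref{thm:rl}, is also the idea behind
AdaGAN~\cite{adagan}.

\section{Discussion}

We have shown that the connection between GANs, IRL and EBMs does not depend on
choosing a special discriminator. Once the discriminator sees the generator's
density, the game reduces to responding to fixed costs, and a single small cost
explains any failure to win. This holds for arbitrary data and for generators of
any capacity.

The results concern capacity and samples, and they have limits. Our procedure
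keeps a weight for every discriminator, so it says nothing about the convergence
of gradient descent. The minimax theorem is stated for the advantage, and we do
not claim the same identity for the cross-entropy loss. The extracted costs are
functions of whole trajectories and need not be sums over time steps. If a solver
uses data, as behavioral cloning does, those samples are additional to the count
in Theorem~\ref{thm:main}.

Two extensions seem especially worthwhile. Under stochastic dynamics a policy
cannot reject the environment's moves, so pieces and splices would need a causal
replacement. A discriminator might also see the probability of each action
separately. Its payoff would then no longer split over samples, and it is open
whether any fixed form of discriminator suffices for that game.

\end{document}
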